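# A Short Proof that Decentralized Video Streaming Is Optimal under an Average Power Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** An access point streams video to several clients under a constraint on its average power. Buffers and action sets are finite, and every transmission has a positive probability of failing. Singh and Kumar showed that, at a suitable price of energy, the clients can attain the optimal total Quality of Experience by acting separately, each randomizing at no more than one buffer level.

A short, self-contained proof of this theorem is given. It uses one recursion over the buffer levels, a telescoping sum, and the intermediate value theorem. It needs no occupation measures, linear programming duality, or ergodic theorem. In the policy obtained, at most one client randomizes, at one level and between two actions. When the penalty per outage period is nonnegative, the same recursion also shows that each client's priced problem has an optimal policy that is of threshold type on the nonzero buffer levels.

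**Index Terms.** Video streaming, decentralized control, constrained Markov decision processes, skip-free processes.

## I. Introduction

Clients that stream video from a common access point (AP) compete for its power. A central controller could share the power by watching all the playback buffers, but its state space grows exponentially with the number of clients. The main theorem of Singh and Kumar [1, Theorem 1] says that such a controller is unnecessary when only the average power is constrained. It has three parts:

1. Policies that are individually optimal at a common energy price are jointly optimal, provided they respect the budget and exhaust it if the price is positive.
2. Such a price and such policies exist.
3. Each client needs to randomize at no more than one buffer level.

We prove all three parts from first principles. The setting is that of [1]: finite buffers, finitely many actions, and transmissions that can always fail. The competing policies may be centralized and history dependent. Two slips in the wording of the original statement are corrected, and Remark 2 shows that both corrections are necessary.

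The proof rests on the fact that a buffer falls by at most one level per slot. A client's optimality equation can therefore be solved from the top level downward, by a formula that is continuous in the data. We then take the highest price at which the actions selected by this formula can overspend the budget. At that price they can also stay within it. Passing from one selection to the other, one action at a time, meets the budget exactly.

Section II compares this argument with earlier ones, and Section III specifies the model. Section IV contains the whole proof. Section V derives the threshold structure as a by-product, and Section VI concludes.

## II. Previous Works

The proof in [1], which builds on [2], relies on the theory of constrained Markov decision processes (CMDPs) [3]. It imports four results:

- The limiting state-action frequencies of any policy satisfy the constraints of a linear program (LP).
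- Every feasible point of the LP is realized by a stationary policy.
- The LP has no duality gap.
- One constraint calls for at most one randomization, as Ross [4] proved by linear programming.

The argument can be shortened by working throughout with the client-by-client LP of [1, Theorem 2], but all four ingredients remain. A basic optimal solution of that LP also has a single randomization in the whole system, so we do not claim this sharpening as new. A recent account of the underlying polytope is [5].

Closer to our argument is the Lagrangian method of Beutler and Ross [6] and Sennott [7]. They study how solutions of the average-cost optimality equation behave as the multiplier varies, and then mix two policies that differ at one state. We borrow this last step. Applied to the joint chain, it would randomize at a joint state, which no client observes. We apply it to pairs consisting of a client and one of its buffer levels.

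The recursion is also known. It appears for skip-free processes in Wijngaard and Stidham [8], and (6) below is essentially the form in Collins [9, Lemma 1]. Collins takes the existence of a solution from the general theory and uses the recursion to compute it. Stidham and Weber [10] used the skip-free property to prove monotonicity results for queues. Decoupling by a price is familiar from Whittle [11], and the telescoping argument is standard [12].

The simplification here comes from using the recursion to prove that a solution exists and is continuous in the data. This one lemma supplies the lower bound on all policies, the passage to the limit in the price, and the existence and continuity of long-run averages. The methods of [3]–[7] cover more general dynamics than ours. No result from any of these works is used below.

## III. System Description

There are $N$ clients. Client $n$ has a buffer level $\ell\in\{0,1,\dots,B_n\}$, measured in slots of play time. A packet supplies $T_n$ slots, where $1\le T_n\le B_n$. The buffer has room for a packet when $\ell\le K_n:=B_n-T_n+1$. After a failed or a successful transmission the level becomes, respectively,

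$$
\mathcal F(\ell)=(\ell-1)^+,\qquad
\mathcal S_n(\ell)=\begin{cases}(\ell-1)^++T_n,&\ell\le K_n,\\ \ell-1,&\ell>K_n.\end{cases}
$$

In each slot an action $u=(e,r)$ is chosen for client $n$ from a finite set. Here $e\ge0$ is the power and $r$ is the resolution. The choice $e=0$ is available and means that nothing is sent. Given the past and all current actions, the transmission succeeds with probability $p_n(u)$. We assume that

$$
p_n(u)<1\quad\text{for all }n\text{ and }u. \tag{1}
$$

This follows from the standing supposition of [1] that the empty state is reachable under every non-idling policy. Indeed, $\mathcal S_n(\ell)\ge1$ for all $\ell$, so repeating an action with $p_n(u)=1$ would keep the buffer nonempty forever.

The Quality of Experience cost charges for outage slots, for resolution, and for the start of an outage period:

$$
c_n(\ell,u)=\mathbf 1(\ell=0)+p_n(u)\lambda_{r,n}+(1-p_n(u))\mathbf 1(\ell=1)\lambda_{o,n}. \tag{2}
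$$

Section IV does not use this formula and holds for any real costs $c_n(\ell,u)$.

A *policy* $\pi$ may use the history of the whole system and shared randomness. Fix any initial state, and put

$$
C(\pi)=\limsup_{\tau\to\infty}\frac1\tau\,\mathbb E^\pi\sum_{t<\tau}\sum_n c_n(\ell_n(t),u_n(t)),\qquad
E(\pi)=\limsup_{\tau\to\infty}\frac1\tau\,\mathbb E^\pi\sum_{t<\tau}\sum_n e_n(t).
$$

Given a budget $\bar E\ge0$, the CMDP is

$$
\text{minimize } C(\pi)\quad\text{subject to } E(\pi)\le\bar E. \tag{3}
$$

Given a price $\lambda\ge0$, the *priced problem* of client $n$ is

$$
\text{minimize }\ \limsup_{\tau\to\infty}\frac1\tau\,\mathbb E\sum_{t<\tau}\big[c_n(\ell_n(t),u_n(t))+\lambda e_n(t)\big]. \tag{4}
$$

A *stationary policy* $\pi_n$ for client $n$ draws its action from a distribution $\pi_n(\cdot\mid\ell)$ that depends only on its own current level. We write $\otimes_n\pi_n$ for the decentralized policy in which the clients make these draws independently. It is *pure* if no client randomizes. A pure policy is thus a table with one action for each pair $(n,\ell)$, and there are finitely many such tables.

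## IV. Optimality of a Decentralized Solution

### A. A recursion for one buffer

Consider one buffer with any finite set of actions, and drop the index $n$. Suppose that action $u$ at level $\ell$ costs $k(\ell,u)\in\mathbb R$, and leads to $\mathcal S(\ell)$ with probability $q(\ell,u)\in[0,1)$ and to $\mathcal F(\ell)$ otherwise. For $\ell>K$ the two destinations coincide, and we take $q(\ell,u)=0$.

**Lemma 1.** *There are numbers $g,h(0),\dots,h(B)$, depending continuously on the data $(k,q)$, such that the slack*

$$
s(\ell,u):=k(\ell,u)-g+q(\ell,u)h(\mathcal S(\ell))+(1-q(\ell,u))h(\mathcal F(\ell))-h(\ell) \tag{5}
$$

*satisfies $\min_u s(\ell,u)=0$ at every level $\ell$.*

*Proof.* For a trial value of $g$, define successively, for $\ell=B,B-1,\dots,0$,

$$
x_\ell=\min_u y(\ell,u),\qquad
y(\ell,u)=\frac{k(\ell,u)-g+q(\ell,u)\sum_{\ell<j\le\mathcal S(\ell)}x_j}{1-q(\ell,u)}. \tag{6}
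$$

By downward induction, each $x_\ell$ is continuous in $(g,k,q)$, and falls by at least $\delta$ when $g$ rises by $\delta>0$. Hence exactly one value $g=g(k,q)$ makes $x_0=0$. This value is continuous in the data, since the same bound gives

$$
|g(k',q')-g(k,q)|\le\big|x_0\big(g(k,q),k',q'\big)\big|\longrightarrow0\quad\text{as }(k',q')\to(k,q).
$$

Use this $g$, and set $h(\ell)=x_0+\dots+x_\ell$. Then $h(\ell)-h(\mathcal F(\ell))=x_\ell$ for every $\ell$, including $\ell=0$. Whenever $q(\ell,u)>0$ we have $\mathcal S(\ell)\ge\ell$, so the sum in (6) equals $h(\mathcal S(\ell))-h(\ell)$. Therefore

$$
s(\ell,u)=(1-q(\ell,u))\,\big(y(\ell,u)-x_\ell\big).
$$

This is nonnegative, and it vanishes at a minimizer in (6). ∎

Apply Lemma 1 to client $n$ with $k=c_n+\lambda e$ and $q=p_n(u)\mathbf 1(\ell\le K_n)$, and denote the resulting $g$ by $g_n(\lambda)$. Call an action *$\lambda$-greedy* at $(n,\ell)$ if its slack is zero. Call a policy $\lambda$-greedy if it uses only such actions. A pure $\lambda$-greedy policy exists for every $\lambda$.

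**Lemma 2.**

*(a) Under any policy for the whole system, the averages in (4) have lower limit at least $g_n(\lambda)$. They converge to $g_n(\lambda)$ if client $n$ uses only $\lambda$-greedy actions. In particular, $g_n(\lambda)$ is the optimal value of (4).*

*(b) Under a stationary policy $\pi_n$, the expected average cost and power of client $n$ converge, and their limits are continuous in $\pi_n$.*

*Proof.* The two terms of (5) that involve $q$ form the conditional expectation of $h$ at the next level. Summing along a trajectory gives

$$
\mathbb E\sum_{t<\tau}k(\ell(t),u(t))=\tau g+\mathbb E\sum_{t<\tau}s(\ell(t),u(t))+\mathbb E\big[h(\ell(0))-h(\ell(\tau))\big]. \tag{7}
$$

Since $s\ge0$ and $h$ is bounded, dividing by $\tau$ proves (a).

For (b), regard "draw from $\pi_n(\cdot\mid\ell)$" as the only action at level $\ell$. Its data $(k,q)$ are the $\pi_n(\cdot\mid\ell)$-averages of $e$ and of $p_n(u)\mathbf 1(\ell\le K_n)$. With a single action, Lemma 1 gives $s\equiv0$. By (7), the average power converges to $g(k,q)$, which is continuous in $\pi_n$. The same holds with $c_n$ in place of $e$. ∎

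### B. Existence of a price and of an optimal decentralized policy

**Theorem 1.** *Consider the system of Section III, with (1) and $\bar E\ge0$.*

*(i) Let $\lambda\ge0$, and let $\pi^\star=\otimes_n\pi_n^\star$, where each $\pi_n^\star$ is a stationary policy that is optimal for (4). Suppose that*

$$
E(\pi^\star)=\bar E,\qquad\text{or}\qquad \lambda=0\ \text{ and }\ E(\pi^\star)\le\bar E. \tag{8}
$$

*Then $\pi^\star$ is optimal for (3) among all policies.*

*(ii) A price and policies as in (i) exist.*

*(iii) They can be chosen so that randomization occurs at no more than one pair $(n,\ell)$, with $0\le\ell\le B_n$, and there between only two actions.*

*Proof.* (i) Put $G(\lambda)=\sum_n g_n(\lambda)$. Summing Lemma 2(a) over the clients gives

$$
C(\pi)+\lambda E(\pi)\ge G(\lambda)\quad\text{for every policy }\pi. \tag{9}
$$

Equality holds for any product of stationary policies that are optimal for (4), because all its averages converge by Lemma 2(b). If $E(\pi)\le\bar E$, then (9) and (8) yield

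$$
C(\pi)\ge G(\lambda)-\lambda\bar E=G(\lambda)-\lambda E(\pi^\star)=C(\pi^\star).
$$

(ii) and (iii). By Lemma 2(a), it suffices to find a price $\lambda$ and a $\lambda$-greedy policy that has the form in (iii) and satisfies (8).

*The price.* The slacks are continuous in $\lambda$. So the prices $\lambda\ge0$ at which a given pure policy $f$ is greedy form a closed set $\Lambda_f$. These finitely many sets cover $[0,\infty)$.

Say that $f$ *overspends* if $E(f)>\bar E$. In that case $\Lambda_f$ is bounded. Indeed, $E(f)>0$, and applying (9) to a policy $f_0$ that never transmits gives

$$
C(f)+\lambda E(f)=G(\lambda)\le C(f_0)\quad\text{for all }\lambda\in\Lambda_f.
$$

If no overspending pure policy is greedy at any price, take $\lambda=0$ and any pure $0$-greedy policy, and we are done. Otherwise there is a largest price $\lambda$ at which some overspending pure policy $f^+$ is greedy. The sets $\Lambda_f$ with $E(f)\le\bar E$ then cover $(\lambda,\infty)$. Their union is closed, so it contains $\lambda$. We thus have two pure $\lambda$-greedy policies with

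$$
E(f^-)\le\bar E<E(f^+).
$$

*The policy.* Change the table $f^-$ into the table $f^+$, one entry $(n,\ell)$ at a time. At some step the power passes from at most $\bar E$ to more than $\bar E$. Stop at that step, and in the entry being changed use the new action with probability $\theta$ and the old action otherwise. By Lemma 2(b) the power is continuous in $\theta\in[0,1]$, so it equals $\bar E$ for some $\theta$. Every action used is the one that $f^-$ or $f^+$ prescribes for the same entry, so this policy is $\lambda$-greedy. ∎

**Remark 1.** Identity (7) concerns one buffer at a time. Consequently the proof never analyzes the joint chain, and it allows the channel outcomes of different clients within a slot to be dependent.

**Remark 2.** As printed, [1, Theorem 1] omits the condition $E(\pi^\star)\le\bar E$ when $\lambda=0$, and omits level $0$ from the levels at which randomization may occur. Both are needed, and so is (1). To see this, take one client with $B=T=1$ and an initially empty buffer. Let the powers be $\{0,1\}$, let there be one resolution, of zero cost, and let $\bar E=1/4$.

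First let transmissions succeed with probability $1/2$, and let $\lambda_o=0$. A stationary policy of power $E$ then has cost $1-E/2$. At price zero it is optimal to transmit always, and this violates the budget. Moreover, an optimal stationary policy for (3) has $E=1/4$. Always idling at level $0$ gives $E=0$, while always transmitting there gives $E\ge1/2$. So the policy must randomize at level $0$.

Next let transmissions always succeed, and let $\lambda_o=1$. A stationary policy transmits with some probability $a$ at level $0$ and idles with some probability $b$ at level $1$. If $a=0$, its cost is $1$. Otherwise its power is $E=a/(a+b)$, its cost is $1-E+bE$, and the budget requires $b\ge3a$. Every feasible stationary policy therefore costs more than $3/4$, while the cost tends to $3/4$ as $b=3a\to0$. So no stationary policy is optimal. An example of the same phenomenon appears in [13].

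## V. Threshold Structure of an Optimal Policy

This section is not needed for Theorem 1. It shows that Lemma 1 also replaces the induction on the time horizon in [1, Lemmas 3–5], which establishes monotonicity on the levels $1,\dots,B$. We fix one client and drop its index.

**Theorem 2.** *Assume (1), and let the cost be (2) with $\lambda_o\ge0$. Fix a price $\lambda\ge0$ and an ordering of the actions. Let $u_\ell$ be the first $\lambda$-greedy action at level $\ell$. This policy is optimal for (4), and for $1\le\ell<B$ either $u_\ell=u_{\ell+1}$ or $p(u_\ell)>p(u_{\ell+1})$.*

*Proof.* Optimality follows from Lemma 2(a). Put

$$
\hat c(u)=\lambda e+p(u)\lambda_r,\qquad \varphi(z)=\max_u\,[p(u)z-\hat c(u)],\qquad \psi(z)=z-\varphi(z).
$$

The function $\varphi$ is nondecreasing, and $\psi$ is strictly increasing by (1). Every priced one-step cost is at least $\min_u\hat c(u)=-\varphi(0)$, so $g\ge-\varphi(0)$.

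For $1\le\ell\le B$, define

$$
w_\ell=\lambda_o\mathbf 1(\ell=1)+h(\ell-1)-h(\ell),\qquad
D_\ell=\lambda_o\mathbf 1(\ell=1)+h(\ell-1)-h(\mathcal S(\ell)).
$$

The second quantity is the average-cost analogue of the function $\mathcal D_s$ of [1]. Equation (5) becomes $s(\ell,u)=w_\ell-g-[p(u)D_\ell-\hat c(u)]$. Hence the greedy actions are those attaining the maximum in $\varphi(D_\ell)$, and

$$
w_\ell=g+\varphi(D_\ell),\qquad
D_\ell=\begin{cases}w_\ell+\dots+w_{\ell+T-1},&\ell\le K,\\0,&\ell>K.\end{cases} \tag{10}
$$

We claim that $D_1\ge\dots\ge D_B$. By (10),

$$
\psi(D_K)=g+(T-1)(g+\varphi(0))\ge-\varphi(0)=\psi(0).
$$

Thus $D_K\ge0$, and the claim holds from level $K$ onward. Suppose it holds from level $\ell+1$ onward, where $1\le\ell<K$. Then $\ell+T\le B$ and

$$
D_\ell-D_{\ell+1}=w_\ell-w_{\ell+T}=\varphi(D_\ell)-\varphi(D_{\ell+T})\ge\varphi(D_\ell)-\varphi(D_{\ell+1}).
$$

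This says $\psi(D_\ell)\ge\psi(D_{\ell+1})$, so $D_\ell\ge D_{\ell+1}$, and the claim follows.

Finally, suppose that $u=u_\ell$ and $v=u_{\ell+1}$ differ. Since both are greedy,

$$
(p(u)-p(v))D_\ell\ \ge\ \hat c(u)-\hat c(v)\ \ge\ (p(u)-p(v))D_{\ell+1}.
$$

One of these inequalities is strict, because at one of the two levels the later action in the ordering was chosen over the earlier one. As $D_\ell\ge D_{\ell+1}$, we conclude that $p(u)>p(v)$. ∎

## VI. Concluding Remarks

For finite buffers, finitely many actions, and transmissions that can always fail, the decentralization theorem of [1] follows from the continuity of the recursion (6) and an interpolation between two pure policies. The interpolation uses the fact that there is a single average constraint. It does not apply to the per-slot limit on the number of channels that is also studied in [1].
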